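\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{\textbf{Theorem}}[section]
\newtheorem{lem}{\textbf{Lemma}}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\textbf{Shape Theory via SV Decomposition: Computability of the Cone and Disk Densities in High Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The cone and disk densities are the densities of the singular values and of the normalised singular values of a landmark matrix. We study them for non central Gaussian models with row covariance $\Sigma_0\otimes I_n$, where $\Sigma_0$ is rational and both the number of landmarks and the dimension are proportional to $n$. For every $\Sigma_0$ that is not a multiple of the identity we prove three results. Approximating either density within a factor $e^{n^2}$ is NP-hard in the worst case. No algorithm computes its exponential rate as the dimension tends to infinity. The singular values need not obey a large deviation principle, even when all mixed moments of the mean and the covariance converge. The first two results also hold for Kotz models. In the isotropic Gaussian model, by contrast, the rate exists, is computable, and can be found to any fixed accuracy in polynomial time on bounded inputs.
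\end{abstract}

\section{Introduction and the main results}

Consider a random figure of $N$ landmarks in $K$ dimensions. Once location is removed and the column covariance is standardised, there remains a $p\times K$ matrix $Y$, $p=N-1$, with an elliptical density
$$
(\det\Sigma)^{-K/2}\,h\big[\tr (Y-\mu)'\Sigma^{-1}(Y-\mu)\big].
$$
In the approach of \citet{LK93}, the density of the $d=\min(p,K)$ singular values of $Y$ is the cone density. The density of the singular values divided by their Euclidean norm is the disk density. In the Gaussian case the cone density is equivalent to the latent root density of a non central Wishart matrix, a subject that goes back to \citet{J64}.

\citet{DC10} expanded both densities for arbitrary $\mu$ and $\Sigma$. For scalar $\Sigma$ their series contain only zonal polynomials, and they fitted Gaussian and Kotz models by adapting the algorithms of \citet{KE06}. For other $\Sigma$ the invariant polynomials of \citet{D80} appear, and they judged the densities apparently not computable. One might hope that the expansion is to blame. We show that, when $N$ and $K$ both grow, the obstacle lies in the densities themselves, and that it appears for every non scalar $\Sigma_0$ in the following family.

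Fix positive integers $p_0,K_0,T$ and a rational positive definite matrix $\Sigma_0:p_0\times p_0$. The generator $h$ is proportional to the Kotz function $h_T(y)=y^{T-1}e^{-y/2}$, so $T=1$ is the Gaussian case. The model of \emph{order} $n$ has
$$
p=p_0n,\qquad K=K_0n,\qquad \Sigma=\Sigma_0\otimes I_n,\qquad \mu=\sqrt n\,M .
$$
We write $\|A\|$ for the operator norm, $\ip AB=n^{-1}\tr A'B$ and $|A|^2=\ip AA$. An \emph{instance} is a pair $(M,D)$ of $p\times K$ matrices, where $D\neq0$ is diagonal with entries $D_1\ge\dots\ge D_d\ge0$. It is \emph{$C$-bounded} if $\|M\|\le C$, $\|D\|\le C$ and $|D|\ge1/C$. Put $q(Z)=|\Sigma^{-1/2}(Z-M)|^2$ and
\begin{align*}
\fc(M,D)&=\frac1{n^2}\log \mathrm E\,h_T\big(n^2q(V'DH)\big),\\
\fd(M,D)&=\frac1{n^2}\log\int_0^\infty r^{pK-1}e^{n^2\fc(M,rD)}\,dr,
\end{align*}
where $V\in O(p)$ and $H\in O(K)$ are independent and Haar distributed.

By the Jacobian of the SVD, the cone density at $\sqrt nD$ and the disk density at $W=D/(\tr D'D)^{1/2}$, the latter with respect to surface measure, are
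$$
J(\sqrt nD)\,e^{n^2\fc(M,D)}\qquad\text{and}\qquad J(W)\,(n\tr D'D)^{pK/2}\,e^{n^2\fd(M,D)} .
$$
Here $J(D)$ is an explicit constant times $\prod_iD_i^{|p-K|}\prod_{i<j}(D_i^2-D_j^2)$, so the prefactors are elementary. From now on $\ff$ denotes either $\fc$ or $\fd$, and $\nu_A$ is the empirical distribution of the singular values of $A$. The simplest high dimensional limit replicates a fixed instance:
$$
\ff_\ell(M,D)=\ff(M\otimes I_\ell,\,D\otimes I_\ell),\qquad \ell\to\infty .
$$

\begin{thm}\label{th:main}
Suppose that $\Sigma_0$ is not a multiple of the identity.
\begin{enumerate}
\item For some constant $C$, it is NP-hard to approximate the cone density, or the disk density, within a factor $e^{n^2}$ on rational $C$-bounded instances with distinct positive $D_i$.
\item No algorithm, given an arbitrary rational instance, returns a number $z$ with
$$
\liminf_{\ell}\ff_\ell(M,D)-1\le z\le\limsup_\ell\ff_\ell(M,D)+1 .
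$$
\item For some $C$ there is a sequence of $C$-bounded instances, with $n\to\infty$, along which $\nu_D$ is constant and the normalised trace of every word in $\Sigma$ and $MM'$ converges, but $\ff$ does not converge. For $T=1$, the measures $\nu_{Y/\sqrt n}$ along this sequence satisfy no large deviation principle at speed $n^2$ in the weak topology.
\end{enumerate}
\end{thm}

For example, the theorem applies when half of the rows have variance $1$ and the others have variance $1.01$. The order $n^2$ in part 1 is best possible for the Gaussian model, because $\ff$ is bounded on $C$-bounded instances. The hypothesis on $\Sigma_0$ cannot be dropped, as the next theorem shows.

\begin{thm}\label{th:iso}
Let $\Sigma_0=\sigma^2I$ and $T=1$. Any two $C$-bounded instances, of orders $n$ and $\tilde n$, satisfy
\begin{equation}\label{eq:iso}
|\ff(M,D)-\ff(\tilde M,\tilde D)|\le C'\big\{n^{-1/6}+\tilde n^{-1/6}+W_2(\nu_M,\nu_{\tilde M})+W_2(\nu_D,\nu_{\tilde D})\big\},
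\end{equation}
where $W_2$ is the Wasserstein distance and $C'$ is computable from $C$. Consequently:
\begin{enumerate}
\item for fixed $C$ and $\eta>0$, $\ff$ can be found within $\eta$ in polynomial time on rational $C$-bounded instances;
\item $\lim_\ell\ff_\ell(M,D)$ exists, and is computable to any accuracy from a rational instance;
\item $\ff$ converges along $C$-bounded instances with $n\to\infty$ whenever $\nu_M$ and $\nu_D$ converge.
\end{enumerate}
\end{thm}

Theorem \ref{th:main} is the main result. The closest earlier work on these densities is positive. The limit of $\fc$ is given by a variational formula in the central Gaussian case \citep{GZ02} and in the isotropic Gaussian case \citep{GH21}, and \citet{MM26} study the numerical evaluation of the first of these limits. Theorem \ref{th:iso} only adds the effective rate that the comparison requires. For general group integrals with small coefficients the limit exists and depends only on mixed moments \citep{CGM09}, and a large deviation upper bound for Gaussian matrices with a variance profile is due to \citet{G02}. Theorem \ref{th:main} shows that the central and the isotropic formulae have no common extension that is computable, and none that depends only on mixed moments.

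On the negative side, several optimisation problems over orthogonal frames are NP-hard: see \citet{LLT26}, \citet{S26}, and the preprints arXiv:2612.06647 and arXiv:2612.46844 on orthogonal trace optimisation. Our setting differs in that the weight $\Sigma_0$ is prescribed in advance, and in that the error of the reduction must be uniform in the dimension.

The principle of the proof is that a suitable mean makes both densities measure the distance between two tuples of matrices up to simultaneous rotation. \citet{GJNS22} related this distance to the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of \citet{JNVWY20}. That it is not controlled by moments is known from their work and from \citet{Ju07}. The use of a hierarchy of small parameters resembles the perturbation gadgets of \citet{KKR06}. The new step is to realise the distance inside the classical densities, for every non scalar $\Sigma_0$. This is done in Section \ref{sec:non}. Section \ref{sec:iso} treats the isotropic case, and Section \ref{sec:ex} proves Theorem \ref{th:main} by means of three families of examples.

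\section{Non isotropic case}\label{sec:non}

Throughout this section $\Sigma_0$ is not scalar. For $m\times m$ matrices write $\ip AB_m=m^{-1}\tr A'B$ and $|A|_m^2=\ip AA_m$. Let $P=(P_1,\dots,P_k)$ and $Q=(Q_1,\dots,Q_k)$ be tuples of real $m\times m$ contractions, and put
$$
\Delta=\min_{U\in O(m)}\sum_{j=1}^k|P_jU-UQ_j|_m^2,\qquad \rho=\sum_{j=1}^k\big(|P_j|_m^2+|Q_j|_m^2\big).
$$
The construction uses a large parameter $\lambda$ and a small parameter $\delta$. The constants in $O(\cdot)$, and the meaning of ``small $\delta$'', are computable from the model, $k$ and $\lambda$. They never depend on $m$, $P$ or $Q$.

Let $s=2k+6$ and $n=sm$. Divide $n\times n$ matrices into $m\times m$ blocks, labelled by $i^+$ and $i^-$ for $0\le i\le k+2$. Let $E$ be diagonal, with block $\pm iI$ in position $i^\pm$, and define the self-adjoint operator
$$
\X A=\tfrac12(EA+AE).
$$
It annihilates the blocks $(i^+,i^-)$ and $(i^-,i^+)$, and the \emph{corner} formed by the labels $0^+,0^-$. It multiplies every other block by a number of modulus at least $1/2$.

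For $1\le i<j\le k+2$ put
$$
(P_{ij},Q_{ij})=\begin{cases}(P_i,Q_i),&j=k+1,\\(\lambda I,\lambda I),&j=k+2,\\(0,0),&\text{otherwise.}\end{cases}
$$
Let $B$ be the symmetric matrix with $P_{ij}$ in position $(i^+,j^+)$, $Q_{ij}$ in position $(i^-,j^-)$, their transposes in the opposite positions, and zeros elsewhere. Then
\begin{equation}\label{eq:B}
\tr E=\tr B=0,\qquad s|B|^2=2\rho+4(k+1)\lambda^2 .
\end{equation}

Let $\mathcal R$ be the set of symmetric $n\times n$ matrices with $R^2=I$ and $\tr R=0$. Let $\mathcal R_0\subset\mathcal R$ consist of the matrices with some $U_i\in O(m)$ in position $(i^+,i^-)$, $U_i'$ in position $(i^-,i^+)$, and zeros elsewhere. These anticommute with $E$. Put
$$
\beta=\tfrac14\min_{R_0\in\mathcal R_0}|BR_0-R_0B|^2 .
$$

\begin{lem}\label{lem:beta}
$\Delta-4k^2(k+1)\lambda^{-2}\le s\beta\le\Delta$.
\end{lem}
\textit{Proof.} Block multiplication gives
$$
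s\beta=\min_{U_1,\dots,U_{k+2}}\sum_{i<j}|P_{ij}U_j-U_iQ_{ij}|_m^2 .
$$
Taking all $U_i$ equal proves the upper bound. In general put $U=U_{k+2}$ and $e_i=|U_i-U|_m$. The numbers $|P_iU_{k+1}-U_iQ_i|_m$ and $|P_iU-UQ_i|_m$ are at most $2$ and differ by at most $e_i+e_{k+1}$. So the sum is at least $\Delta+\sum_{i\le k+1}(\lambda^2e_i^2-4ke_i)$, and each bracket is at least $-4k^2\lambda^{-2}$. \qed

\medskip
The next lemma obtains $\beta$ from a least squares problem over all of $\mathcal R$. The free scalar $u$ will account for the unknown size in the disk density.

\begin{lem}\label{lem:Phi}
Let $\Phi(R,u)=|\X R-uI-\delta B|^2$. For small $\delta$, both $\min_{\mathcal R}\Phi(R,0)$ and $\min_{\mathcal R\times\mathbb R}\Phi(R,u)$ equal $\delta^2\beta+O(\delta^3)$.
\end{lem}
\textit{Proof.} For the upper bound let $R_0$ attain $\beta$, and put $B_+=(B+R_0BR_0)/2$. Consider the symmetric matrices supported on the blocks $(i^+,j^+)$ and $(i^-,j^-)$ with $i\ne j$ and $i,j\ge1$. This space contains $B_+$ and is preserved by conjugation with $R_0$, and $\X$ is invertible on it. Let $A=\X^{-1}B_+$, so that $\|A\|=O(1)$.

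Conjugation with $R_0$ fixes $B_+$ and anticommutes with $\X$. Hence $R_0AR_0=-A$ and $(R_0+\delta A)^2=I+\delta^2A^2$. Therefore
$$
R=(R_0+\delta A)(I+\delta^2A^2)^{-1/2}=R_0+\delta A+O(\delta^2)
$$
is a symmetric involution, with the error in operator norm. Its trace is zero by continuity in $\delta$. Since $\X R_0=0$,
$$
\Phi(R,0)=\delta^2|B_+-B|^2+O(\delta^3)=\delta^2\beta+O(\delta^3).
$$

For the lower bound we may assume $\Phi(R,u)\le\delta^2|B|^2$, because $\beta\le|B|^2$. Then $|\X R-uI|=O(\delta)$. The corner of $\X R$ vanishes, so $u=O(\delta)$ and $|\X R|=O(\delta)$. Thus every block of $R$ that $\X$ does not annihilate is $O(\delta)$ in the norm $|\cdot|_m$.

For $i\ge1$ let $A_i$ be the block $(i^+,i^-)$ of $R$. By orthogonality of $R$, the matrix $I-A_i'A_i$ is positive semidefinite with trace $O(m\delta^2)$. So the orthogonal polar factor $U_i$ of $A_i$ satisfies $|A_i-U_i|_m=O(\delta)$. These $U_i$, with $U_0=I$, define $R_0\in\mathcal R_0$. Up to a matrix supported on the corner, which $B$ annihilates on both sides, $R-R_0$ is $O(\delta)$ in $|\cdot|$. Hence
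$$
|BR-RB|^2\ge4\beta-O(\delta).
$$
Finally, $\X R-uI$ commutes with $R$, because $R^2=I$. So the commutator of $\X R-uI-\delta B$ with $R$ has norm $\delta|BR-RB|$, and $4\Phi(R,u)\ge\delta^2|BR-RB|^2$. \qed

\medskip
Now put
$$
\epsilon=\delta^3,\qquad\theta=\delta^9,\qquad S=\epsilon^2\delta\,\X B,\qquad \A=\mathrm{Id}+\epsilon\X .
$$
For small $\delta$, both $\A$ and $\A^{-1}$ have norm at most $2$, with respect to $\|\cdot\|$ and to $|\cdot|$.

\begin{lem}\label{lem:Psi}
Let $\Psi(R,t)=\ip F{\A^{-1}F}$, where $F=R+tI-S$. For small $\delta$, both $\min_{\mathcal R}\Psi(R,0)$ and $\min_{\mathcal R\times\mathbb R}\Psi(R,t)$ equal
$$
1+\delta^8(\beta-|B|^2)+O(\delta^9).
$$
\end{lem}
\textit{Proof.} Write $F=\A R-G$, with $G=\epsilon\X R-tI+S$. We have $|R|=1$, $\ip RI=0$ and $\ip R{\X R}=n^{-1}\tr E=0$. Therefore
$$
\Psi(R,t)=1-2\epsilon^2\delta\ip{\X R}B+\ip G{\A^{-1}G}.
$$
The last term is at least $|G|^2/2$, and it is $O(\epsilon^2)$ at $t=0$. So only $t=\epsilon u$ with $u=O(1)$ need be considered. For such $t$ the last term is $\epsilon^2|\X R-uI|^2+O(\epsilon^3)$. Since $\tr B=0$, completing the square gives
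$$
\Psi(R,\epsilon u)=1+\epsilon^2\big\{\Phi(R,u)-\delta^2|B|^2\big\}+O(\epsilon^3).
$$
Now apply Lemma \ref{lem:Phi}. \qed

\medskip
We can now define the instance. This is the only place where non isotropy is used. Let $v_-,v_+$ be unit eigenvectors of $\Sigma_0$ with eigenvalues $\sigma_-<\sigma_+$. Put $g=(\sigma_++\sigma_-)/2$, $\xi=2g/(\sigma_+-\sigma_-)$ and
$$
V_0=v_-\otimes\Big(\frac{I-\xi\epsilon E}2\Big)^{1/2}+v_+\otimes\Big(\frac{I+\xi\epsilon E}2\Big)^{1/2}.
$$
This $p\times n$ matrix satisfies $V_0'V_0=I$ and $V_0'\Sigma V_0=g(I+\epsilon E)$. Hence, for symmetric $\Lambda$,
\begin{equation}\label{eq:V0}
|\Sigma^{1/2}V_0\Lambda|^2=g\ip\Lambda{\A\Lambda}.
\end{equation}
Let
\begin{equation}\label{eq:inst}
M=(M_1,\,0),\qquad M_1=V_0\big(I+\tfrac12\theta S\big).
\end{equation}
Let $D$ have $n/2$ diagonal entries $\sqrt{1+\theta}$, then $n/2$ entries $\sqrt{1-\theta}$, and zeros in any remaining places. For small $\delta$ this instance is $2$-bounded. Replacing each $P_j,Q_j$ by $P_j\otimes I_\ell,Q_j\otimes I_\ell$ replaces it by $(M\otimes I_\ell,D\otimes I_\ell)$.

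For any instance define
$$
q_\fc=\min_{V,H}q(V'DH),\qquad q_\fd=\min_{r\ge0}\min_{V,H}q(rV'DH).
$$

\begin{lem}\label{lem:q}
For the instance (\ref{eq:inst}) and small $\delta$, both $q_\fc$ and $q_\fd$ equal
$$
\frac{\theta^2}{4g}\big\{1+\delta^8(\beta-|B|^2)+O(\delta^9)\big\}.
$$
\end{lem}
\textit{Proof.} Given $R\in\mathcal R$ and $t=O(1)$, let $F=R+tI-S$ and $\Lambda=\theta\A^{-1}F/(2g)$. Then $\|\Lambda\|=O(\theta)$, and by (\ref{eq:V0})
\begin{equation}\label{eq:Lam}
|\Sigma^{1/2}V_0\Lambda|^2=\frac\theta2\ip F\Lambda=\frac{\theta^2}{4g}\Psi(R,t).
\end{equation}

For the upper bound take $t=0$ and $Z_*=M_1+\Sigma V_0\Lambda$. With errors in operator norm,
$$
Z_*'Z_*=I+\theta S+2g\A\Lambda+O(\theta^2)=I+\theta R+O(\theta^2).
$$
So $Z_1=Z_*(Z_*'Z_*)^{-1/2}(I+\theta R)^{1/2}$ equals $Z_*+O(\theta^2)$, and $(Z_1,0)$ has the singular values of $D$. By (\ref{eq:Lam}),
$$
q_\fd\le q_\fc\le\frac{\theta^2}{4g}\Psi(R,0)+O(\theta^3).
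$$

For the lower bound let $Z=(Z_1,Z_2)$ attain $q_\fd$, with singular values $rD_i$, and put $G=Z_1-M_1$. The upper bound gives $|G|=O(\theta)$ and $|Z_2|=O(\theta)$. As $|Z|=r$ and $|M|=1+O(\theta)$, we have $r^2=1+\theta t$ with $t=O(1)$.

Since $Z_1Z_1'\le ZZ'$, the ordered eigenvalues of $Z_1'Z_1$ are at most $r^2D_1^2,\dots,r^2D_n^2$. The deficits add up to $\tr Z_2'Z_2=O(n\theta^2)$. Hence, for some $R\in\mathcal R$, the matrix $Z_1'Z_1-r^2(I+\theta R)$ has trace norm $O(n\theta^2)$. Expanding $Z_1'Z_1$ then shows that
$$
V_0'G+G'V_0-\theta F
$$
has trace norm $O(n\theta^2)$. Its inner product with $\Lambda$ is therefore $O(\theta^3)$. By (\ref{eq:Lam}),
$$
q(Z)\ge|\Sigma^{-1/2}G|^2\ge2\ip G{V_0\Lambda}-|\Sigma^{1/2}V_0\Lambda|^2=\frac{\theta^2}{4g}\Psi(R,t)+O(\theta^3).
$$
Lemma \ref{lem:Psi} completes the proof. \qed

\medskip
To pass from these minima to the densities we need a Laplace estimate that is uniform in $n$.

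\begin{lem}\label{lem:Lap}
Let $(M,D)$ be $2$-bounded, with $q_\fd\ge q_0>0$. Let $L$ exceed a threshold computable from $q_0$ and the model. Then every instance with
\begin{equation}\label{eq:near}
\|\tilde M-LM\|\le1,\qquad\|\tilde D-LD\|\le1
\end{equation}
satisfies $\ff(\tilde M,\tilde D)=-L^2q_\ff/2+O(L)$, where the constant depends only on the model.
\end{lem}
\textit{Proof.} For $3$-bounded instances, $q(rV'DH)\ge c\,(r-c')_+^2$ with constants $c,c'>0$. So only bounded $r$ matter in $q_\fd$, and replacing $(M,D)$ by $(\tilde M/L,\tilde D/L)$ changes $q_\ff$ by $O(1/L)$. We may thus assume that $(\tilde M,\tilde D)=(LM,LD)$, that $(M,D)$ is $3$-bounded, and that $L^2q_\fd\ge1$. The argument $y=L^2n^2q$ of $h_T$ is then at least $1$, and
$$
e^{-y/2}\le h_T(y)\le O(L^{T-1})\,e^{-(1-1/L)y/2}.
$$
This gives the upper bound for $\fc$. For $\fd$, bound the last exponential by $e^{-(1-2/L)L^2n^2q_\fd/2}e^{-n^2q/2}$, and use
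$$
\int_0^\infty r^{pK-1}e^{-cn^2(r-c')_+^2/2}\,dr=e^{O(n^2)}.
$$

For the lower bounds, restrict $V$ and $H$ to operator norm balls of radius $1/L$ about a minimiser. By a volume argument $O(p)$ is covered by $(3L)^{p^2}$ such balls, so the restricted set has measure at least $(3L)^{-p^2-K^2}$. For $\fd$ also restrict $r$ to $[r_0,r_0+1/L]$, where $r_0$ is the minimiser. This contributes a factor at least $L^{-pK}/(pK)$. On the restricted set $q\le q_\ff+O(1/L)$. \qed

\medskip
Together the lemmas give the main result of this section.

\begin{thm}\label{th:red}
From $k$ and a rational $\eta>0$ one can compute parameters $\lambda,\delta,L$ and algebraic numbers $\alpha$ and $\gamma\ge1/\eta$ with the following property. For every $m$ and all $k$-tuples $P,Q$ of $m\times m$ contractions, every instance related to (\ref{eq:inst}) by (\ref{eq:near}) satisfies
$$
\big|\ff(\tilde M,\tilde D)+\alpha+\gamma(\Delta-2\rho)\big|\le\gamma\eta .
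$$
\end{thm}
\textit{Proof.} Put $\gamma=L^2\delta^{26}/(8gs)$ and $\alpha=L^2\delta^{18}/(8g)-4(k+1)\lambda^2\gamma$. By (\ref{eq:B}) and Lemmas \ref{lem:beta}, \ref{lem:q} and \ref{lem:Lap}, the left side is at most
$$
\gamma\big\{4k^2(k+1)\lambda^{-2}+O(\delta)\big\}+O(L).
$$
Choose $\lambda$ large, then $\delta$ small, then $L$ large. \qed

\section{Isotropic case}\label{sec:iso}

Now let $\Sigma_0=\sigma^2I$ and $T=1$. After transposition we may assume $p\ge K$. Vectors of $\mathbb R^K$ carry the inner product $\ip xy=n^{-1}\sum x_iy_i$. Let $a$ and $b$ be the ordered singular values of $A=M/\sigma$ and of $D/\sigma$. Then
$$
\fc(M,D)=F_n(a,b)-\tfrac12\big(|a|^2+|b|^2\big),\qquad F_n(a,b)=\frac1{n^2}\log\mathrm E\,e^{n^2\ip A{V'DH/\sigma}}.
$$
The function $F_n$ is $|a|$-Lipschitz in $b$ and $|b|$-Lipschitz in $a$. Let $\iota:\mathbb R^K\to\mathbb R^{K\ell}$ replace each coordinate by a group of $\ell$ copies. It is an isometry from order $n$ to order $n\ell$. In this section the constants are computable from $C$ and the model. As in \citet{GH21}, we use the singular values of a Brownian matrix.

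\begin{lem}\label{lem:rate}
For $C$-bounded instances, $F_{n\ell}(\iota a,\iota b)=F_n(a,b)+O(n^{-1/6})$, uniformly in $\ell$.
\end{lem}
\textit{Proof.} Suppose first that $p>K$. Let $x_t$ be the ordered singular values of $A+n^{-1/2}\mathcal B_t$, where $\mathcal B$ is a standard Brownian matrix. Put
$$
v_t(a)=\frac1{n^2}\log\mathrm E\,e^{n^2\ip b{x_t}},\qquad w(x)=\prod_ix_i^{p-K}\prod_{i<j}(x_i^2-x_j^2).
$$
A tilde marks the same objects at order $n\ell$, with $b$ replaced by $\iota b$. Fix $\tau\ge1$.

\textit{Step 1.} Shifting the Gaussian measure gives
$$
e^{n^2\{v_\tau(a)-v_\tau(0)\}}=e^{-n^2|a|^2/(2\tau)}\,\mathrm E_*\,e^{n^2F_n(a,x/\tau)}.
$$
Under $\mathrm E_*$ the vector $x$ has density proportional to $w(x)e^{-n^2|x-\tau b|^2/(2\tau)}$ on the chamber $x_1>\dots>x_K>0$. Every linear factor of $w$ is non negative at $b$. So integration by parts against the vector field $x-\tau b$ yields
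$$
n^2\tau^{-1}\,\mathrm E_*|x-\tau b|^2\le K+\deg w=pK .
$$
The density is strongly log-concave with constant $n^2/\tau$, and $F_n(a,x/\tau)$ is $|a|/\tau$-Lipschitz in $x$. By Jensen's inequality and Gaussian concentration \citep{L01}, $n^{-2}\log\mathrm E_*e^{n^2F_n}$ lies between $\mathrm E_*F_n$ and $\mathrm E_*F_n+|a|^2/(2\tau)$. Hence
\begin{equation}\label{eq:v}
F_n(a,b)=v_\tau(a)-v_\tau(0)+O(\tau^{-1/2}).
\end{equation}

\textit{Step 2.} The process solves $dx=n^{-1/2}d\omega+\psi(x)\,dt$, where $\omega$ is a standard Brownian motion and $\psi=(2n)^{-1}\nabla\log w$, and it stays in the open chamber \citep[Section 2.1]{GH21}. Let $x^c$ be the process with an additional bounded adapted drift $c$. By Girsanov's theorem and the Gibbs variational principle, as in \citet{BD98},
\begin{equation}\label{eq:control}
v_\tau(a)\ge\mathrm E\Big[\ip b{x^c_\tau}-\frac12\int_0^\tau|c_t|^2dt\Big].
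\end{equation}
Equality holds for the Doob transform, $c_t=n\nabla v_{\tau-t}(x^c_t)$.

The function $v_t$ is convex and invariant under signed permutations, and its partial derivatives are at most $b_1/n$ in modulus. So the optimal drift has decreasing coordinates in $[0,b_1]$. In particular, if $c$ is the optimal drift at order $n\ell$ and $\bar c$ is the vector of its group averages, then $|c-\iota\bar c|\le b_1n^{-1/2}$ and $|\bar c|\le|c|$.

\textit{Step 3.} Let $x$ and $y$ lie in the open chambers of orders $n$ and $n\ell$. Let $f$ run over the linear factors of $\tilde w$, with multiplicity, and put $u_f=f(\iota x)/f(y)\ge0$. Call $f$ internal if it is $y_i\pm y_j$ with $i,j$ in the same group. There are $K\ell(\ell-1)$ internal factors, and direct computation gives
\begin{align}
\ip{\iota x-y}{\iota\psi(x)-\tilde\psi(y)}
&=\frac1{2n^2\ell^2}\Big\{\sum_{\text{internal}}(1-u_f)+\sum_{\text{others}}(2-u_f-u_f^{-1})\Big\}\nonumber\\
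&\le\frac{K_0}{2n}.\label{eq:mono}
\end{align}

Start the two processes at interior points arbitrarily close to $a$ and $\iota a$, with independent Brownian motions. Either give $x$ its optimal drift $c$ and give $y$ the drift $\iota c$, or give $y$ its optimal drift $c$ and give $x$ the drift $\bar c$. In both cases It\^o's formula and (\ref{eq:mono}) bound the drift of $|z|^2$, $z=\iota x-y$, by
$$
O(n^{-1})+O(n^{-1/2})|z|\le O(\tau/n)+|z|^2/\tau .
$$
Localisation and Gronwall's lemma give $\mathrm E|z_\tau|^2=O(\tau^2/n)$. Applying (\ref{eq:control}) in both directions, we get
$$
\tilde v_\tau(\iota a)=v_\tau(a)+O(\tau n^{-1/2}),
$$
and likewise with $a=0$. Now use (\ref{eq:v}) at both orders, with $\tau=n^{1/3}$.

If $p=K$, the last coordinate is reflected at zero. In Step 1 the outward flux through $x_K=0$ is non negative, since $b_K\ge0$, so the inequality persists. In Step 3 a reflection acts only on a coordinate equal to zero, while its counterparts are non negative, so it cannot increase $|z|^2$. The proof is otherwise unchanged. \qed

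\medskip
\textit{Proof of Theorem \ref{th:iso}.} Replicate both instances to order $n\tilde n$. Lemma \ref{lem:rate} and the Lipschitz property give (\ref{eq:iso}) for $\fc$. For $\fd$, note that
$$
-\tfrac12(r|b|+|a|)^2\le\fc(M,rD)\le-\tfrac12(r|b|-|a|)^2 .
$$
So at least half of the integral defining $\fd$ comes from a compact interval in $(0,\infty)$ that depends only on $C$ and the model. On that interval $p_0K_0\log r+\fc(M,rD)$ is uniformly Lipschitz, and $\fd$ equals its maximum up to $O(n^{-2}\log(n+1))$. Thus (\ref{eq:iso}) holds for $\fd$ too.

Statement 3 is immediate. By (\ref{eq:iso}) the sequence $\ff_\ell$ is Cauchy at a known rate, and each term can be found by numerical integration. This gives statement 2. For statement 1, fix a large $n_0$ depending on $C$ and $\eta$. If $n>n_0$, compute the singular values of $M$ approximately, and replace the instance by one of order $n_0$ formed from the quantiles of $\nu_M$ and $\nu_D$. This changes $\ff$ by $O(n_0^{-1/6})$. It remains to evaluate an integral of bounded dimension to fixed accuracy. \qed

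\section{Examples: graphs, games and projective planes}\label{sec:ex}

We prove Theorem \ref{th:main} by applying Theorem \ref{th:red} to three kinds of tuples. Two of them use the standard construction of expanders from Kazhdan's property (T).

Let $\Gamma\subset SL_3(\mathbb Z[t])$ be generated by the twelve elementary matrices $g_1,\dots,g_{12}$ whose off-diagonal entry is $1$ or $t$. Let $r$ be a prime and $v\in\mathbb F_r$. Setting $t=v$ makes $\Gamma$ act on the $\ell=r^2+r+1$ points of the projective plane over $\mathbb F_r$. Let $\pi_v$ be this permutation representation, and let $\Pi$ be the projection onto the constant vectors.

\begin{lem}\label{lem:T}
There is an absolute constant $\kappa>0$ such that, for all $r,v,w$ and all $A:\ell\times\ell$,
$$
\sum_{j=1}^{12}|\pi_v(g_j)A-A\pi_w(g_j)|_\ell^2\ge\kappa|A-\bar A|_\ell^2,
$$
where $\bar A$ is the average of $\pi_v(g)A\pi_w(g)'$ over the finite image of $\Gamma$. If $v\ne w$, then $\bar A$ is a multiple of $\Pi$. If $v=w$, it is a combination of $I$ and $\Pi$.
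\end{lem}
\textit{Proof.} The group $EL_3$ of any finitely generated unital ring has property (T) \citep{EJ10}. The inequality is the resulting spectral gap for the representation $A\mapsto\pi_v(g)A\pi_w(g)'$. If $v\neq w$, then $\mathbb Z[t]$ maps onto $\mathbb F_r\times\mathbb F_r$. So $\Gamma$ maps onto $SL_3(\mathbb F_r)\times SL_3(\mathbb F_r)$ and is transitive on pairs of points. If $v=w$, use the double transitivity of $SL_3(\mathbb F_r)$. \qed

\medskip
\textit{Proof of Theorem \ref{th:main}, part 1.} For a graph of maximum degree three on $n_1$ vertices, let $u$ be the least number of edges left uncut by a bipartition. For some $c_0>0$ it is NP-hard to estimate $u/n_1$ within $c_0$ \citep{BK99}.

Choose a prime $r\in(n_1,2n_1]$, label the vertices by distinct elements of $\mathbb F_r$, and put $m=n_1\ell$. Let $G$ be one third of the adjacency matrix, tensored with $I_\ell$. For a small rational $\zeta>0$ take $k=13$ and
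$$
P_j=Q_j=\bigoplus_v\pi_v(g_j)\quad(j\le12),\qquad P_{13}=-Q_{13}=\zeta G .
$$
For orthogonal $U$, the last term in $\Delta$ is $\zeta^2\chi(U)$, where $\chi(U)=2|G|_m^2+2\ip{GU}{UG}_m$. If $X$ is diagonal with entries $x_v\in[-1,1]$, then
$$
\chi(X\otimes I)=\frac4{9n_1}\sum_{\text{edges }vw}(1+x_vx_w)\ge\frac{8u}{9n_1},
$$
because the sum is affine in each $x_v$. Equality holds for the signs of an optimal cut. These give an orthogonal matrix commuting with $P_1,\dots,P_{12}$, so $\Delta\le8\zeta^2u/(9n_1)$.

Conversely, given $U\in O(m)$, let $\bar U$ be its average under conjugation by $\bigoplus_v\pi_v$, and let $e=|U-\bar U|_m$. By Lemma \ref{lem:T} the first twelve terms add up to at least $\kappa e^2$, and
$$
\bar U=X\otimes(I-\Pi)+X_1\otimes\Pi,
$$
with $X$ diagonal. As $\bar U$ is a contraction, so are $X$ and $X_1$. Hence $|U-X\otimes I|_m\le e+2/r$, and $\chi(U)\ge\chi(X\otimes I)-4(e+2/r)$. Minimising over $e$ gives
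$$
\frac{8u}{9n_1}-\frac{4\zeta^2}\kappa-\frac8r\le\frac\Delta{\zeta^2}\le\frac{8u}{9n_1}.
$$

Fix $\zeta$, and then $\eta$, so small that an estimate of $\Delta$ within $4\eta$ determines $u/n_1$ within $c_0$ for all large $n_1$. The parameters of Theorem \ref{th:red} are now constants. In polynomial time we can round $(LM,LD)$ to a rational instance that satisfies (\ref{eq:near}) and has distinct positive $\tilde D_i$. It is $(2L+1)$-bounded. An approximation of the density within a factor $e^{n^2}$ gives $\ff$ within $2$, and hence $\Delta$ within $4\eta$. \qed

\medskip
For part 2 we use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

\begin{lem}\label{lem:MIP}
From a Turing machine one can compute finite sets of questions $x$ and answers $a$, and rational weights $c_{xa,yb}\ge0$, with the following properties. For families $F=(F_{xa})$ of real $\ell\times\ell$ matrices put $\mathcal L(F)=\sum c_{xa,yb}\ip{F_{xa}}{F_{yb}}_\ell$.
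\begin{enumerate}
\item If the machine halts, the minimum of $\mathcal L$ over families of orthogonal projections with $\sum_aF_{xa}=I$ for all $x$ tends to $0$ as $\ell\to\infty$.
\item Otherwise $\mathcal L(F)\ge1/2$ for every $\ell$ and every positive semidefinite family with $\sum_aF_{xa}=I$ for all $x$.
\end{enumerate}
\end{lem}
\textit{Proof.} \citet{JNVWY20} compute a game whose synchronous value is $1$ if the machine halts, and whose entangled value is at most $1/2$ otherwise; see \citet[Theorems 3.4 and 3.7]{GoH20} for this formulation. Let $c_{xa,yb}$ be the probability of the questions $(x,y)$ if the answers $(a,b)$ lose, and zero if they win. Then $\mathcal L(F)$ is the losing probability of the measurements $F$ on a maximally entangled state. Complex matrices become real on doubling the dimension. Direct sums, padded with a bounded number of deterministic strategies, reach every large $\ell$. \qed

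\medskip
\textit{Proof of Theorem \ref{th:main}, part 2.} Given $\ell\times\ell$ matrices $W$ and $X_{xa}$ with $\sum_aX_{xa}=W$ for all $x$, put $S_{xa}=2X_{xa}-W$ and form
$$
W\oplus\bigoplus_{x,a}\frac15\begin{pmatrix}3W&4S_{xa}\\-4S_{xa}&3W\end{pmatrix}.
$$
These matrices fill a space $\mathcal V\otimes\mathbb R^{\ell\times\ell}$, where $\mathcal V\subset\mathbb R^{m\times m}$ is a rational subspace independent of $\ell$. For $U\in O(m\ell)$, let $\hat U$ be its orthogonal projection on this space, with parameters $W$ and $X=(X_{xa})$, and let $e=|U-\hat U|_{m\ell}$. In this proof, errors are in $|\cdot|_\ell$ and constants are computable from the machine.

The parameters are fixed linear combinations of the blocks of $U$, so they have operator norm $O(1)$. Since $\hat U'\hat U=I+O(e)$ blockwise,
$$
W'W=I+O(e),\qquad S_{xa}'S_{xa}=I+O(e),\qquad W'S_{xa}=S_{xa}'W+O(e).
$$
Thus the positive semidefinite matrices $F_{xa}=X_{xa}'X_{xa}$ equal $W'X_{xa}+O(e)$. It follows that $F_x=\sum_aF_{xa}=I+O(e)$. As $WW'=I+O(e)$ too, we have $\mathcal L(F)=\mathcal L(X)+O(e)$.

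Multiply $F_{xa}$ on both sides by $\max(F_x,I)^{-1/2}$, and add $I-\min(F_x,I)$ to one answer. This changes the family by $O(e)$ and makes its sums exactly $I$. So, if the machine does not halt, $\mathcal L(X)\ge1/2-c_1e$ for a computable integer $c_1$. Define
$$
\mathcal Q(U)=\mathcal L(X)+c_1^2e^2 .
$$
If the machine does not halt, then $\mathcal Q\ge1/4$ for every $\ell$. If it halts, take $W=I$ and let the $X_{xa}$ be the projections of Lemma \ref{lem:MIP}. This gives an orthogonal matrix with $e=0$, so $\limsup_\ell\min\mathcal Q\le0$.

Now $\mathcal Q$ is a rational linear combination, independent of $\ell$, of the inner products of the blocks of $U$. In terms of the matrix units $e_{ij}$ of size $m$,
$$
\ip{U_{ij}}{U_{i'j'}}_\ell=m\,\big\langle(e_{ii'}\otimes I)U,\;U(e_{jj'}\otimes I)\big\rangle_{m\ell}.
$$
So we can compute tuples $P,Q$ of contractions, which are multiples of matrix units, and a rational $\eta>0$, such that
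$$
\sum_j|(P_j\otimes I)U-U(Q_j\otimes I)|_{m\ell}^2=\rho+32\eta\,\mathcal Q(U)
$$
for all $\ell$ and all $U\in O(m\ell)$.

Apply Theorem \ref{th:red}, and round $(LM,LD)$ to a rational instance $(\tilde M,\tilde D)$ satisfying (\ref{eq:near}). Replication preserves (\ref{eq:near}) and $\rho$. Therefore
\begin{align*}
\liminf_\ell\ff_\ell(\tilde M,\tilde D)&\ge\gamma\rho-\alpha-\gamma\eta&&\text{if the machine halts},\\
\limsup_\ell\ff_\ell(\tilde M,\tilde D)&\le\gamma\rho-\alpha-7\gamma\eta&&\text{otherwise}.
\end{align*}
The two thresholds are computable and differ by at least $6$. A number $z$ as in the statement would decide the halting problem. \qed

\medskip
\textit{Proof of Theorem \ref{th:main}, part 3.} Let $r$ run through the primes, and put $v=\lfloor\log r\rfloor$. Take $P_j=\pi_v(g_j)$ and $Q_j=\pi_w(g_j)$, $j\le12$, where $w$ is alternately $v$ and $v+1$. Then $\rho=24$. When $w=v$ we have $\Delta=0$. When $w=v+1$, Lemma \ref{lem:T} gives $\Delta\ge\kappa(1-1/\ell)\ge\kappa/2$. By Theorem \ref{th:red} with $\eta\le\kappa/8$, the sequence $\ff(LM,LD)$ does not converge, although $\nu_{LD}$ is constant. We remain free to enlarge $L$.

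Next we check the moments. An element $g\ne I$ of $\Gamma$ is not scalar. A fixed non zero integer polynomial does not vanish modulo $r$ at $v$ or $v+1$ once $r$ is large, so the reductions of $g$ are eventually not scalar. They then fix at most $r+2$ points. Hence the normalised trace of every word in the $P_j,P_j'$ converges, and the same holds for $Q$.

By (\ref{eq:inst}), each $M_1'\Sigma^iM_1$ is a fixed polynomial in $E$ and $B$. Neither $E$ nor $B$ connects a label $i^+$ to a label $j^-$, so no word mixing $P$ and $Q$ occurs in a product of these matrices. Thus the normalised trace of every word in $\Sigma$ and $MM'$ converges.

Finally let $T=1$ and $\mu=L\sqrt nM$. Put
$$
Z=\frac Y{L\sqrt n}=M+\frac{\Sigma^{1/2}G}{L\sqrt n},
$$
where $G$ is standard Gaussian, so that $L^2n^2q(Z)\sim\chi^2_{pK}$. Let $\mathcal K$ be the set of probability measures with second moment at most a large constant $c_2$. It is weakly compact, and the Wasserstein distance $W_1(\cdot,\nu_D)$ is weakly continuous on it. With $c_3=(2p_0K_0\|\Sigma_0\|)^{1/2}$, define
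$$
\mathcal F=\mathcal K\cap\{W_1(\cdot,\nu_D)\le c_3/L\},\qquad \mathcal O=\big(\mathcal K\cap\{W_1(\cdot,\nu_D)\ge2c_3/L\}\big)^c .
$$
Then $\mathcal F$ is closed, $\mathcal O$ is open, and $\mathcal F\subset\mathcal O$.

Let $G_0$ be the value of $G$ for which $Z$ is a minimiser in $q_\fc$. The event $\tr(G-G_0)'(G-G_0)\le2pK$ implies $\nu_Z\in\mathcal F$. By a Gaussian shift, symmetry and Markov's inequality, it has probability at least $\frac12e^{-L^2n^2q_\fc/2}$.

Conversely, suppose $\nu_Z\in\mathcal O$. If $\nu_Z\notin\mathcal K$, then $q(Z)\ge q_\fc$ by the choice of $c_2$. Otherwise, replacing the singular values of $Z$ by those of $D$ gives a matrix $Z_0$ within trace norm $O(n/L)$ of $Z$. By convexity,
$$
q(Z)\ge q(Z_0)+2\ip{\Sigma^{-1}(Z_0-M)}{Z-Z_0}\ge q_\fc-O(1/L).
$$
Now use Chernoff's bound $\Pr(\chi^2_{pK}\ge y)\le L^{pK/2}e^{-(1-1/L)y/2}$. It follows that $n^{-2}\log\Pr(\nu_Z\in\mathcal F)$ and $n^{-2}\log\Pr(\nu_Z\in\mathcal O)$ both equal $-L^2q_\fc/2+O(L)$.

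A large deviation principle would force the upper limit of the first quantity to be at most the lower limit of the second. But $q_\fc$ does not depend on $L$, and by Lemmas \ref{lem:beta} and \ref{lem:q} it does not converge along the sequence. For large $L$ this is a contradiction. \qed

\medskip
The scope of these results should be kept in mind. They are worst case statements, in which the dimension $K$ grows with the number of landmarks, and they say nothing about figures of fixed dimension two or three. The hard points lie far in the tail of the model, which is where a likelihood is evaluated at a poor parameter value. The instances in part 2 have no common bound on their norms. We also do not determine whether $\ff_\ell$ always converges in the non isotropic case; part 2 holds whether or not it does.

\end{document}
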